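\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bcD}{\bm{\mathcal{D}}}
\newcommand{\bcE}{\bm{\mathcal{E}}}
\newcommand{\bcG}{\bm{\mathcal{G}}}
\newcommand{\bcR}{\bm{\mathcal{R}}}
\newcommand{\bcS}{\bm{\mathcal{S}}}
\newcommand{\bcT}{\bm{\mathcal{T}}}
\newcommand{\bcW}{\bm{\mathcal{W}}}
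\newcommand{\bcX}{\bm{\mathcal{X}}}
\newcommand{\bcY}{\bm{\mathcal{Y}}}
\newcommand{\bcZ}{\bm{\mathcal{Z}}}
\newcommand{\bcdot}{\boldsymbol{\cdot}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\smin}{\sigma_{\min}(\bcX_\star)}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sgn}{sgn}

\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Convergence Proof for Tensor Robust Principal\\ Component Analysis via Scaled Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor robust principal component analysis (RPCA) asks to separate a tensor of low multilinear rank from sparse corruptions of arbitrary size. Dong, Tong, Ma and Chi showed that scaled gradient descent (ScaledGD), combined with soft thresholding and a spectral initialization, does so at a linear rate free of the condition number, both in Frobenius norm and entrywise. This paper gives a short, self-contained proof of their theorem. We write the iteration in terms of the estimated tensor alone, so that factors never have to be compared or aligned. The Frobenius error then contracts because a step is, to first order, a sum of four orthogonal projections, and incoherence is preserved because of one exact identity. The same proof tolerates a corruption level of order $1/(\mu^2\kappa\max_{j\ne k}r_jr_k)$ in place of $1/(\mu^2\kappa r_1r_2r_3)$, and needs no lower bound on the step size.
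\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Multi-way data are often described by a few latent factors, apart from a small number of grossly wrong entries. Tensor RPCA models this by an observation
\[
\bcY=\bcX_\star+\bcS_\star\in\RR^{n_1\times n_2\times n_3},
\]
where $\bcX_\star$ has multilinear rank $\bm r=(r_1,r_2,r_3)$ and $\bcS_\star$ is sparse. To recover the two parts, Dong, Tong, Ma and Chi \cite{DTMC} alternate between soft thresholding the residual and taking a ScaledGD step on the Tucker factors. Their main result \cite[Theorem 1]{DTMC} states that the estimates $\bcX_t$ converge to $\bcX_\star$ at a constant linear rate, in the Frobenius and $\ell_\infty$ norms. Our aim is a simpler proof of that result, for the same algorithm and the same thresholds.

\subsection{Our approach}

Tucker factors are determined only up to three invertible matrices. The analysis in \cite{DTMC} therefore minimizes a weighted distance between factors over all such matrices, and follows the minimizers as they change from one iteration to the next. The theorem itself does not mention the factors, and the iteration can be written without them. If $\bcR$ is the thresholded residual, one step maps $\bcX$ to
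\begin{equation}\label{eq:step}
\bcX^+=(\bI+\eta\bA_1,\bI+\eta\bA_2,\bI+\eta\bA_3)\bcdot(\bcX+\eta\,\Pi_0\bcR),
\qquad \bA_k=\cM_k(\bcR)\cM_k(\bcX)^\dagger .
\end{equation}
Here $\cM_k$ is the mode-$k$ matricization, and $\Pi_0$ projects each mode onto the column space of $\cM_k(\bcX)$. We use this formula twice.
\begin{itemize}
\item Expanding it gives $\bcX^+=\bcX+\eta\cH\bcR$ up to second order, where $\cH$ is a sum of four orthogonal projections. The error $\bcX-\bcX_\star$ is almost entirely seen by these projections, so its Frobenius norm contracts when $\eta\le1/4$.
\item Matricizing it and projecting away from the true column space removes $\bcX_\star$ exactly. What remains is a recursion with leading coefficient $1-\eta$ that can be read row by row. Together with the Frobenius bound, it controls the entries.
\end{itemize}

\paragraph{Theoretical guarantees.}
Theorem~\ref{thm:main} has the three error bounds of \cite[Theorem 1]{DTMC}, with the same constants and rate, under weaker assumptions. The order of the admissible corruption level grows by the factor $\min_kr_k$, and the range of step sizes grows from $[1/7,1/4]$ to $(0,1/4]$. One index needs correcting: the bound on $\bcS_t-\bcS_\star$ is printed in \cite{DTMC} for $t\ge0$, but it can fail at $t=0$ (Remark~\ref{rem:zero}). We prove it for all $t\ge1$ and give a valid bound at $t=0$.

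\paragraph{Comparisons to prior art.}
The only earlier proof we know of is the one in \cite{DTMC}. It has four main lemmas and eight technical ones. It also draws on \cite{TMPTC} for the existence of optimal alignments, the comparison of the factor distance with the Frobenius error, a list of perturbation bounds, and four estimates that produce the contraction. None of these imported results is needed here. Our proof has four lemmas in all, each proved in full from Weyl's inequality and elementary norm inequalities. It also avoids an identity for the truncated higher-order SVD (HOSVD) that is used in \cite{DTMC} and does not hold in general (Remark~\ref{rem:hosvd}).

\subsection{Related works}

\paragraph{Scaled gradient descent.}
ScaledGD was analyzed for matrices in \cite{TMC} and for Tucker tensors in \cite{TMPTC}; related preconditioners appear in \cite{KM}. It is pointed out in \cite{TMPTC} that the sequence $\bcX_t$ does not depend on the parameterization, and \eqref{eq:step} is an explicit form of that observation. See \cite{MXTC} for a survey, and \cite{Wu} for guarantees under the t-SVD.

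\paragraph{Analyses in the ambient space.}
Working with the low-rank iterate itself is usual in Riemannian optimization. We borrow from that literature the fact that the error normal to the tangent space is of second order; see \cite{WCCL} for matrices and \cite{CLX} for Tucker tensors. Entrywise guarantees for a Riemannian method in Tucker completion are given in \cite{WCW}.

\paragraph{Provable algorithms for RPCA.}
Our treatment of the outliers (Lemma~\ref{lem:sparse}) is standard. It combines the thresholding argument of \cite{CLY} with the sparse-matrix bounds of \cite{NNSAJ,YPCC}. Bounding the rows of the left and right factors in terms of each other at initialization follows the matrix analysis of \cite{CLY}. From \cite{DTMC} we keep the plan of a joint induction on a Frobenius and a row-wise quantity, and the Frobenius estimate at initialization. Lemma~\ref{lem:entry} is a projector version of their Lemma 10.

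\subsection{Notation and tensor preliminaries}

Tensors are set in calligraphic type, and their matricizations carry a mode index: $\bT_k=\cM_k(\bcT)$, $\bX_{\star,k}=\cM_k(\bcX_\star)$, and so on. We write $\norm{\cdot}$ for the spectral norm and $\norm{\cdot}_\infty$ for the largest absolute entry. The largest $\ell_p$ norm of a row of $\bA$ is $\norm{\bA}_{p,\infty}$, and $\bA^\dagger$ is the pseudoinverse. The norms $\norm{\cdot}$ and $\norm{\cdot}_{2,\infty}$ are multiplicative under Kronecker products. We use freely that
\[
\norm{\bA\bB}_{2,\infty}\le\norm{\bA}_{2,\infty}\norm{\bB},\qquad
\norm{\bA\bB}_{2,\infty}\le\norm{\bA}_{1,\infty}\norm{\bB}_{2,\infty},\qquad
\norm{\bA\bB^\top}_{\infty}\le\norm{\bA}_{2,\infty}\norm{\bB}_{2,\infty}.
\]

The tensor $(\bB_1,\bB_2,\bB_3)\bcdot\bcT$ is obtained by applying $\bB_k$ to the mode-$k$ fibers of $\bcT$, for $k=1,2,3$. Thus
\[
\cM_k\big((\bB_1,\bB_2,\bB_3)\bcdot\bcT\big)=\bB_k\bT_k\bB_{-k}^\top ,
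\]
where the index $-k$ denotes the Kronecker product of the other two matrices: $\bB_{-1}=\bB_3\otimes\bB_2$, $\bB_{-2}=\bB_3\otimes\bB_1$ and $\bB_{-3}=\bB_2\otimes\bB_1$. For orthogonal projectors $\bP_k$, with $\bP_k^\perp=\bI-\bP_k$, telescoping gives
\begin{equation}\label{eq:tele}
\bcT-(\bP_1,\bP_2,\bP_3)\bcdot\bcT
=(\bP_1^\perp,\bI,\bI)\bcdot\bcT+(\bP_1,\bP_2^\perp,\bI)\bcdot\bcT+(\bP_1,\bP_2,\bP_3^\perp)\bcdot\bcT .
\end{equation}
The three terms are mutually orthogonal, which yields the familiar bound (cf.~\cite{DDV})
\begin{equation}\label{eq:proj}
\norm{\bcT-(\bP_1,\bP_2,\bP_3)\bcdot\bcT}_\fro^2\le\sum_{k=1}^3\norm{\bP_k^\perp\bT_k}_\fro^2 .
\end{equation}

\section{Main results}

\subsection{Problem formulation}

We observe $\bcY=\bcX_\star+\bcS_\star$, where $\bX_{\star,k}$ has rank $r_k\ge1$. Let $\bP_{\star,k}$ be the orthogonal projector onto its column space. The following quantities are those of \cite{DTMC}.

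\begin{definition}[Incoherence and condition number]
Set
\[
\mu=\max_k\frac{n_k}{r_k}\norm{\bP_{\star,k}}_{2,\infty}^2,\qquad
\smin=\min_k\sigma_{r_k}(\bX_{\star,k}),\qquad
\kappa=\frac{\min_k\norm{\bX_{\star,k}}}{\smin}.
\]
\end{definition}

\begin{definition}[$\alpha$-sparsity]
A tensor is $\alpha$-sparse if, for each $k$, every mode-$k$ fiber has at most $\alpha n_k$ nonzero entries.
\end{definition}

Note that $\mu\ge1$ and $\kappa\ge1$. We abbreviate
\[
w_k=\sqrt{\frac{\mu r_k}{n_k}},\qquad
w=w_1w_2w_3=\sqrt{\frac{\mu^3r_1r_2r_3}{n_1n_2n_3}},\qquad
w_{-k}=\frac{w}{w_k},\qquad
\nu=\mu^2\max_{j\ne k}r_jr_k ,
\]
so that $\norm{\bP_{\star,k}}_{2,\infty}\le w_k$ and $\norm{\bP_{\star,-k}}_{2,\infty}\le w_{-k}$.

\subsection{The ScaledGD algorithm}

We recall \cite[Algorithm 1]{DTMC}. Let $\soft_\zeta(x)=\sgn(x)\max(|x|-\zeta,0)$ act entrywise. The algorithm maintains a corruption estimate $\bcS_t$ and a low-rank estimate $\bcX_t=(\bU_t^{(1)},\bU_t^{(2)},\bU_t^{(3)})\bcdot\bcG_t$, with $\bU_t^{(k)}\in\RR^{n_k\times r_k}$. Writing $\breve\bU_t^{(k)}=\bU_t^{(-k)}\cM_k(\bcG_t)^\top$, we have $\cM_k(\bcX_t)=\bU_t^{(k)}\breve\bU_t^{(k)\top}$.

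It starts from $\bcS_0=\soft_{\zeta_0}(\bcY)$ and the truncated HOSVD of $\bcY-\bcS_0$. That is, $\bU_0^{(k)}$ holds the $r_k$ leading left singular vectors of $\cM_k(\bcY-\bcS_0)$, and $\bcG_0=(\bU_0^{(1)\top},\bU_0^{(2)\top},\bU_0^{(3)\top})\bcdot(\bcY-\bcS_0)$. For $t\ge0$ it computes
\begin{subequations}
\begin{align}
\bcS_{t+1}&=\soft_{\zeta_{t+1}}(\bcY-\bcX_t),\qquad \bcR_t=\bcY-\bcS_{t+1}-\bcX_t,\\
\bU_{t+1}^{(k)}&=\bU_t^{(k)}+\eta\,\cM_k(\bcR_t)\,\breve\bU_t^{(k)}\big(\breve\bU_t^{(k)\top}\breve\bU_t^{(k)}\big)^{-1},\qquad k=1,2,3,\label{eq:U}\\
\bcG_{t+1}&=\bcG_t+\eta\,\big(\bU_t^{(1)\dagger},\bU_t^{(2)\dagger},\bU_t^{(3)\dagger}\big)\bcdot\bcR_t,\label{eq:G}
\end{align}
\end{subequations}
where $\bU^\dagger=(\bU^\top\bU)^{-1}\bU^\top$.

\subsection{Performance guarantees}

\begin{theorem}\label{thm:main}
Let $\bcS_\star$ be $\alpha$-sparse with $\alpha\le10^{-8}/(\nu\kappa)$. Let $0<\eta\le1/4$ and $\rho=1-0.45\eta$. Choose thresholds with $\norm{\bcX_\star}_\infty\le\zeta_0\le2\norm{\bcX_\star}_\infty$ and $\zeta_{t+1}=8\rho^tw\,\smin$ for $t\ge0$. Then every inverse in the algorithm exists, and
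\begin{subequations}
\begin{align}
\norm{\bcX_t-\bcX_\star}_\fro&\le0.03\,\rho^t\,\smin, && t\ge0,\label{eq:a}\\
\norm{\bcX_t-\bcX_\star}_\infty&\le8\,\rho^t\sqrt{\frac{\mu^3r_1r_2r_3}{n_1n_2n_3}}\;\smin, && t\ge0,\label{eq:b}\\
\norm{\bcS_t-\bcS_\star}_\infty&\le16\,\rho^{t-1}\sqrt{\frac{\mu^3r_1r_2r_3}{n_1n_2n_3}}\;\smin, && t\ge1.\label{eq:c}
\end{align}
\end{subequations}
In addition, $\norm{\bcS_0-\bcS_\star}_\infty\le4\kappa w\,\smin$.
\end{theorem}

Since $\nu\le\mu^2r_1r_2r_3$, the theorem applies under the assumptions $\alpha\le c_0/(\mu^2r_1r_2r_3\kappa)$ and $1/7\le\eta\le1/4$ of \cite{DTMC}, with $c_0=10^{-8}$. We have not optimized this constant.

\begin{remark}\label{rem:zero}
The bound \eqref{eq:c} does not extend to $t=0$, however small $c_0$ is. Take $n_1=n_2=n_3=n$ even, orthonormal vectors $\bm u,\bm v$ with entries $\pm n^{-1/2}$, and $\bcX_\star=60\,\bm u^{\otimes3}+\bm v^{\otimes3}$. Then $\mu=1$, $r_k=2$, $\kappa=60$ and $\smin=1$. Let $\bcS_\star$ cancel a single entry of $\bcX_\star$, so that $\alpha=1/n$ is as small as we like. Since $\norm{\bcY}_\infty\le\zeta_0$, we get $\bcS_0=\bm0$ and $\norm{\bcS_0-\bcS_\star}_\infty\ge59n^{-3/2}$. The right side of \eqref{eq:c} at $t=0$ is $16\sqrt8\,\rho^{-1}n^{-3/2}<52n^{-3/2}$.
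\end{remark}

\section{Outline of the analysis}

Multiplying $\bcY$ and the thresholds by a positive constant multiplies $\bcX_t$ and $\bcS_t$ by that constant. We therefore assume from now on that $\smin=1$. For a tensor $\bcX$ of multilinear rank at most $\bm r$, define
\[
d(\bcX)=\max\Big\{\norm{\bcX-\bcX_\star}_\fro,\ \max_k\frac{1}{w_k}\norm{\bP_{\star,k}^\perp\bX_k}_{2,\infty}\Big\}.
\]
If $d(\bcX)<1$, Weyl's inequality shows that
\begin{equation}\label{eq:weyl}
\operatorname{rank}\bX_k=r_k\qquad\text{and}\qquad\norm{\bX_k^\dagger}\le\frac1{1-d(\bcX)},\qquad k=1,2,3.
\end{equation}
The induction hypothesis is
\begin{equation}\label{eq:hyp}
d(\bcX_t)\le\epsilon\rho^t,\qquad\epsilon=1/200 .
\end{equation}
Both lemmas below are stated under the assumptions of Theorem~\ref{thm:main}. They are proved in Appendices~\ref{app:step} and~\ref{app:init}.

\paragraph{Induction: local contraction.}
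The two uses of \eqref{eq:step} control the two parts of $d$.

\begin{lemma}[Contraction]\label{lem:step}
If \eqref{eq:hyp} holds at iteration $t$, then the next step is well defined and \eqref{eq:hyp} holds at iteration $t+1$.
\end{lemma}

\paragraph{Base case: spectral initialization.}
This is the only place where the factor $\kappa$ in the bound on $\alpha$ is needed.

\begin{lemma}[Initialization]\label{lem:init}
We have $d(\bcX_0)\le16\alpha\nu\kappa\le\epsilon$ and $\norm{\bcS_0-\bcS_\star}_\infty\le4\kappa w$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:step} and~\ref{lem:init}, the algorithm is well defined and \eqref{eq:hyp} holds for all $t\ge0$. This gives \eqref{eq:a}. The other two bounds follow from the technical lemmas in Appendix~\ref{app:tech}. Lemma~\ref{lem:entry} gives $\norm{\bcX_t-\bcX_\star}_\infty\le8w\,d(\bcX_t)\le\zeta_{t+1}$, which is \eqref{eq:b}. Lemma~\ref{lem:sparse} then gives $\norm{\bcS_{t+1}-\bcS_\star}_\infty\le2\zeta_{t+1}$, which is \eqref{eq:c}. The bound on $\bcS_0$ is part of Lemma~\ref{lem:init}.
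\end{proof}

\begin{remark}\label{rem:hosvd}
In \cite{DTMC}, incoherence at initialization is derived from the identity $\bT_k\bT_k^\top\bU^{(k)}=\bU^{(k)}\breve\bU^{(k)\top}\breve\bU^{(k)}$ for the truncated HOSVD of a tensor $\bcT$ (Lemma 6 there). Truncating the other two modes can break this identity. For $\bcT=2\bm e_1^{\otimes3}+\bm e_1\otimes\bm e_2\otimes\bm e_2$, $\bm r=(1,1,1)$ and $k=1$, its two sides are $5\bm e_1$ and $4\bm e_1$. Our proof of Lemma~\ref{lem:init} uses the ordinary SVD of one matricization at a time.
\end{remark}

\section{Conclusions}

The guarantee for tensor RPCA via ScaledGD follows from a single formula for the step, with no distance between factors. Two questions remain.
\begin{itemize}
\item \emph{Dependence on the condition number.} Lemma~\ref{lem:step} uses only $\alpha\nu\le10^{-8}$. As in \cite{DTMC}, the factor $\kappa$ comes from the initialization, and we do not know how to remove it.
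\item \emph{Other observation models.} Formula \eqref{eq:step} holds for any tensor $\bcR$, and so for any smooth loss. It may also shorten the analyses of tensor completion and regression.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Drop the index $t$, and write $\bcX^+=\bcX_{t+1}$ and $\delta=\epsilon\rho^t$. Set
\[
\bcE=\bcX-\bcX_\star,\qquad\bcD=\bcS_\star-\bcS_{t+1},\qquad\text{so that}\qquad\bcR=\bcD-\bcE .
\]
By Lemma~\ref{lem:entry}, $\norm{\bcE}_\infty\le\zeta_{t+1}$, so Lemma~\ref{lem:sparse} applies with $b=16\rho^t$. As $\alpha\nu\le10^{-8}$, it gives
\begin{equation}\label{eq:D}
\sqrt{r_k}\,\norm{\bD_k}\le\epsilon\delta,\qquad\norm{\bD_k}_{2,\infty}\le\tfrac12w_k\delta .
\end{equation}

\paragraph{Step 1: eliminating the factors.}
Let $\bP_k=\bX_k\bX_k^\dagger$ and $\bQ_k=\bX_k^\dagger\bX_k$ be the projectors onto the column and row spaces of $\bX_k$. Define four orthogonal projections on the space of tensors, and their sum, by
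\[
\Pi_0\bcT=(\bP_1,\bP_2,\bP_3)\bcdot\bcT,\qquad
\cM_k(\Pi_k\bcT)=\bT_k\bQ_k\quad(k=1,2,3),\qquad
\cH=\sum_{j=0}^3\Pi_j .
\]
By \eqref{eq:weyl}, $\bX_k=\bU^{(k)}\breve\bU^{(k)\top}$ has rank $r_k$. Both factors therefore have full column rank, the step is well defined, and
\[
\bU^{(k)}\bU^{(k)\dagger}=\bP_k,\qquad
\breve\bU^{(k)}\big(\breve\bU^{(k)\top}\breve\bU^{(k)}\big)^{-1}=\bX_k^\dagger\bU^{(k)} .
\]
Put $\bA_k=\bR_k\bX_k^\dagger$ and $\bB_k=\bI+\eta\bA_k$. Then \eqref{eq:U} reads $\bU_{t+1}^{(k)}=\bB_k\bU^{(k)}$, and \eqref{eq:G} gives $(\bU^{(1)},\bU^{(2)},\bU^{(3)})\bcdot\bcG_{t+1}=\bcX+\eta\Pi_0\bcR$. This proves \eqref{eq:step}.

We record the sizes of the terms in \eqref{eq:step}. Since $\bP_k$ and $\bQ_k$ have rank $r_k$, \eqref{eq:D} implies $\norm{\Pi_j\bcD}_\fro\le\epsilon\delta$, and hence $\norm{\Pi_j\bcR}_\fro\le(1+\epsilon)\delta$, for $j=0,\dots,3$. Moreover, $\bA_k=\bR_k\bQ_k\bX_k^\dagger$ and $\norm{\bX_k^\dagger}\le1/(1-\epsilon)$. Consequently,
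\begin{equation}\label{eq:theta}
\max\Big\{\norm{\Pi_j\bcR}_\fro,\ \norm{\bA_k},\ \norm{\bX_k^\dagger\cM_k(\Pi_0\bcR)}\Big\}\le\theta:=1.02\,\delta\le0.0051 .
\end{equation}

\paragraph{Step 2: bounding the Frobenius error.}
Expand \eqref{eq:step} into sixteen terms. Since $\bA_k\bX_k=\bR_k\bQ_k$, the five terms of degree at most one in $\eta$ add up to $\bcX+\eta\cH\bcR$. Each of the other eleven is some $\eta\Pi_j\bcR$ with at least one more matrix $\eta\bA_k$ applied to it, so it has Frobenius norm at most $\eta^2\theta^2$. Thus
\begin{equation}\label{eq:lin}
\bcX^+-\bcX_\star=(\cI-\eta\cH)\bcE+\eta\cH\bcD+\bcW,\qquad
\norm{\bcW}_\fro\le11\eta^2\theta^2\le0.02\,\eta\delta .
\end{equation}
Also $\norm{\eta\cH\bcD}_\fro\le4\eta\epsilon\delta=0.02\,\eta\delta$.

For the main term, $\bP_k^\perp\bX_k=\bm0$ and $\bX_k\bQ_k^\perp=\bm0$ give
\[
\bP_k^\perp\bE_k\bQ_k^\perp
=-\bP_k^\perp\bX_{\star,k}\bX_{\star,k}^\dagger\bX_{\star,k}\bQ_k^\perp
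=-\bP_k^\perp\bE_k\bX_{\star,k}^\dagger\bE_k\bQ_k^\perp .
\]
As $\norm{\bX_{\star,k}^\dagger}\le1$, this matrix has Frobenius norm at most $\norm{\bcE}_\fro^2$. Hence $\norm{\bP_k^\perp\bE_k}_\fro^2\le\norm{\bE_k\bQ_k}_\fro^2+\norm{\bcE}_\fro^4$, and \eqref{eq:proj} yields
\[
\norm{\bcE}_\fro^2\le\norm{\Pi_0\bcE}_\fro^2+\sum_{k=1}^3\norm{\bP_k^\perp\bE_k}_\fro^2
\le\langle\bcE,\cH\bcE\rangle+3\norm{\bcE}_\fro^4 .
\]
In particular, $\langle\bcE,\cH\bcE\rangle\ge0.98\norm{\bcE}_\fro^2$. Because $\eta\le1/4$, we have $0\preceq\eta\cH\preceq\cI$, and so $(\cI-\eta\cH)^2\preceq\cI-\eta\cH$. It follows that
\[
\norm{(\cI-\eta\cH)\bcE}_\fro\le\sqrt{1-0.98\eta}\;\norm{\bcE}_\fro\le(1-0.49\eta)\delta .
\]
Adding the three contributions in \eqref{eq:lin} gives $\norm{\bcX^+-\bcX_\star}_\fro\le(1-0.45\eta)\delta=\rho\delta$.

\paragraph{Step 3: bounding the rows.}
The columns of $\cM_k(\Pi_0\bcR)$ lie in the column space of $\bX_k$. Matricizing \eqref{eq:step} therefore gives
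\[
\bX_k^+=\bB_k\bX_k\bK,\qquad\bK=\big(\bI+\eta\bX_k^\dagger\cM_k(\Pi_0\bcR)\big)\bB_{-k}^\top ,
\]
where $\bX_k^+=\cM_k(\bcX^+)$, and $\norm{\bK}\le(1+\eta\theta)^3\le1+0.02\eta$ by \eqref{eq:theta}. Next,
\[
\bB_k\bX_k=\bX_k+\eta\bR_k\bQ_k=(1-\eta)\bX_k+\eta(\bX_{\star,k}+\bD_k)\bQ_k .
\]
Since $\bP_{\star,k}^\perp\bX_{\star,k}=\bm0$, we obtain the exact identity
\[
\bP_{\star,k}^\perp\bX_k^+=\Big[(1-\eta)\bP_{\star,k}^\perp\bX_k+\eta\,\bP_{\star,k}^\perp\bD_k\bQ_k\Big]\bK .
\]
By \eqref{eq:D}, $\norm{\bP_{\star,k}^\perp\bD_k}_{2,\infty}\le\norm{\bD_k}_{2,\infty}+w_k\norm{\bD_k}\le0.505\,w_k\delta$. Hence
\[
\norm{\bP_{\star,k}^\perp\bX_k^+}_{2,\infty}\le(1-0.495\eta)(1+0.02\eta)\,w_k\delta\le\rho\,w_k\delta .
\]
With Step 2, this shows $d(\bcX^+)\le\rho\delta$.\qed

\section{Proof of Lemma~\ref{lem:init}}\label{app:init}

From $\bX_{\star,k}=\bP_{\star,k}\bX_{\star,k}\bP_{\star,-k}$ we get $\norm{\bcX_\star}_\infty\le w\min_k\norm{\bX_{\star,k}}=\kappa w$. So Lemma~\ref{lem:sparse} applies with $\bcX=\bm0$, $\zeta=\zeta_0$ and $b=4\kappa$. Put $\bcD=\bcS_\star-\bcS_0$ and $\beta=4\alpha\nu\kappa\le1/4$. The lemma gives $\norm{\bcD}_\infty\le4\kappa w$ and
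\begin{equation}\label{eq:D0}
\sqrt{r_k}\,\norm{\bD_k}\le\beta,\qquad
\norm{\bD_k}_{1,\infty}\le\beta\frac{w_k}{w_{-k}},\qquad
\norm{\bD_k^\top}_{1,\infty}\le\beta\frac{w_{-k}}{w_k}.
\end{equation}
Let $\bcZ=\bcY-\bcS_0=\bcX_\star+\bcD$ and $\bP_k=\bU_0^{(k)}\bU_0^{(k)\top}$, so that $\bcX_0=(\bP_1,\bP_2,\bP_3)\bcdot\bcZ$. By Weyl's inequality, $\sigma_{r_k}(\bZ_k)\ge1-\beta$ and $\norm{\bP_k^\perp\bZ_k}\le\norm{\bD_k}$.

\paragraph{Step 1: bounding the Frobenius error.}
The matrix $\bP_k^\perp\bX_{\star,k}=\bP_k^\perp(\bZ_k-\bD_k)$ has rank at most $r_k$ and spectral norm at most $2\norm{\bD_k}$. Its Frobenius norm is thus at most $2\beta$. By orthogonality and \eqref{eq:proj},
\[
\norm{\bcX_0-\bcX_\star}_\fro^2\le\norm{(\bP_1,\bP_2,\bP_3)\bcdot\bcD}_\fro^2+\sum_{k=1}^3\norm{\bP_k^\perp\bX_{\star,k}}_\fro^2\le\beta^2+12\beta^2\le(4\beta)^2 .
\]

\paragraph{Step 2: bounding the rows.}
Fix $k$, and let $\bP_k\bZ_k=\bU\bSigma\bV^\top$ be the rank-$r_k$ truncated SVD of $\bZ_k$. Then $\bU\bSigma=\bZ_k\bV$ and $\bV\bSigma=\bZ_k^\top\bU$. Set
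\[
m=\max\big\{\norm{\bU}_{2,\infty}/w_k,\ \norm{\bV}_{2,\infty}/w_{-k}\big\}.
\]
The projector $\bI-\bP_{\star,k}$ annihilates $\bX_{\star,k}$, and $\bI-\bP_{\star,-k}$ annihilates $\bX_{\star,k}^\top$. Therefore
\[
(\bI-\bP_{\star,k})\bU\bSigma=\bD_k\bV-\bP_{\star,k}\bD_k\bV,\qquad
(\bI-\bP_{\star,-k})\bV\bSigma=\bD_k^\top\bU-\bP_{\star,-k}\bD_k^\top\bU ,
\]
and \eqref{eq:D0} gives
\begin{align}
\norm{(\bI-\bP_{\star,k})\bU\bSigma}_{2,\infty}&\le\norm{\bD_k}_{1,\infty}\norm{\bV}_{2,\infty}+w_k\norm{\bD_k}\le\beta(m+1)w_k,\label{eq:left}\\
\norm{(\bI-\bP_{\star,-k})\bV\bSigma}_{2,\infty}&\le\norm{\bD_k^\top}_{1,\infty}\norm{\bU}_{2,\infty}+w_{-k}\norm{\bD_k}\le\beta(m+1)w_{-k}.\nonumber
\end{align}
We also have $\norm{\bP_{\star,k}\bU}_{2,\infty}\le w_k$, $\norm{\bP_{\star,-k}\bV}_{2,\infty}\le w_{-k}$ and $\beta\norm{\bSigma^{-1}}\le\beta/(1-\beta)\le1/3$. Hence $m\le1+(m+1)/3$, that is, $m\le2$.

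Finally, $\cM_k(\bcX_0)=\bU\bSigma\bV^\top\bP_{-k}$, so \eqref{eq:left} yields $\norm{\bP_{\star,k}^\perp\cM_k(\bcX_0)}_{2,\infty}\le3\beta w_k$. With Step 1, this shows $d(\bcX_0)\le4\beta=16\alpha\nu\kappa$.\qed

\section{Technical lemmas}\label{app:tech}

\subsection{Entrywise error}

\begin{lemma}\label{lem:entry}
If $\bcX$ has multilinear rank at most $\bm r$ and $d(\bcX)\le1/2$, then $\norm{\bcX-\bcX_\star}_\infty\le8w\,d(\bcX)$.
\end{lemma}

\begin{proof}
Write $d=d(\bcX)$ and $\bP_k=\bX_k\bX_k^\dagger$. Since $\bP_k=\bP_{\star,k}\bP_k+\bP_{\star,k}^\perp\bX_k\bX_k^\dagger$, \eqref{eq:weyl} gives
\[
\norm{\bP_k}_{2,\infty}\le w_k+\frac{w_kd}{1-d}\le2w_k .
\]
Applying $\bP_k$ along mode $k$ leaves $\bcX$ unchanged. So \eqref{eq:tele}, used with the projectors $\bP_{\star,k}$, becomes
\begin{align*}
\bcX-\bcX_\star={}&(\bP_{\star,1},\bP_{\star,2},\bP_{\star,3})\bcdot(\bcX-\bcX_\star)+(\bP_{\star,1}^\perp,\bP_2,\bP_3)\bcdot\bcX\\
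&+(\bP_{\star,1},\bP_{\star,2}^\perp,\bP_3)\bcdot\bcX+(\bP_{\star,1},\bP_{\star,2},\bP_{\star,3}^\perp)\bcdot\bcX .
\end{align*}
Matricize the four terms along modes $1,1,2,3$, respectively, and use $\norm{\bA\bB^\top}_\infty\le\norm{\bA}_{2,\infty}\norm{\bB}_{2,\infty}$. Their entries are at most $wd$, $4wd$, $2wd$ and $wd$ in absolute value.
\end{proof}

\subsection{Sparse outliers}

\begin{lemma}\label{lem:sparse}
Let $\bcS_\star$ be $\alpha$-sparse, suppose $\norm{\bcX-\bcX_\star}_\infty\le\zeta\le bw/2$, and put $\bcD=\bcS_\star-\soft_\zeta(\bcY-\bcX)$. Then $\norm{\bcD}_\infty\le2\zeta\le bw$, and for $k=1,2,3$,
\begin{align*}
\sqrt{r_k}\,\norm{\bD_k}&\le\alpha\nu b, & \norm{\bD_k}_{2,\infty}&\le\sqrt{\alpha\nu}\;b\,w_k,\\
\norm{\bD_k}_{1,\infty}&\le\alpha\nu b\,\frac{w_k}{w_{-k}}, & \norm{\bD_k^\top}_{1,\infty}&\le\alpha\nu b\,\frac{w_{-k}}{w_k}.
\end{align*}
\end{lemma}

\begin{proof}
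Each entry of $\bcY-\bcX$ is within $\zeta$ of the corresponding entry of $\bcS_\star$, and thresholding moves it by at most $\zeta$. So $\norm{\bcD}_\infty\le2\zeta$. Where $\bcS_\star$ vanishes, the entry is thresholded to zero, so $\bcD$ is $\alpha$-sparse.

Let $N=n_1n_2n_3$. A column of $\bD_k$ is a fiber, and has at most $\alpha n_k$ nonzero entries. A row is a disjoint union of fibers, and has at most $\alpha N/n_k$. Hence
\[
\norm{\bD_k}_{2,\infty}\le\sqrt{\alpha N/n_k}\;bw,\qquad
\norm{\bD_k}_{1,\infty}\le\alpha(N/n_k)\,bw,\qquad
\norm{\bD_k^\top}_{1,\infty}\le\alpha n_k\,bw,
\]
and $\norm{\bD_k}\le\big(\norm{\bD_k}_{1,\infty}\norm{\bD_k^\top}_{1,\infty}\big)^{1/2}\le\alpha\sqrt N\,bw$. The four claims now follow from $w=w_kw_{-k}$ and
\[
n_kw_k^2=\mu r_k\le\nu,\qquad
\frac{N}{n_k}w_{-k}^2=\frac{\mu^2r_1r_2r_3}{r_k}\le\nu,\qquad
r_kNw^2=\mu^3r_k\,r_1r_2r_3\le\nu^2 .\qedhere
\]
\end{proof}

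\end{document}
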